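# Envelope-guided Entropic Optimal Transport: Generalization without the C-transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak dual solvers for entropic optimal transport (EOT) learn a single potential from a class $\mathcal F$. Mokrov et al. (2024) bound the KL error of the resulting plan by two Rademacher complexities: that of $\mathcal F$ and that of its $C$-transforms. We show that the second can be removed for every continuous cost, every regularization strength and every class. Our estimator averages lower envelopes of shifted members of $\mathcal F$, and its estimation error is bounded by the complexity of $\mathcal F$ under the target distribution alone. No estimator with values in the convex hull of $\mathcal F$ has this property. For norm-bounded networks of fixed depth, we obtain a dimension-free rate that is minimax optimal over costs, jointly in the sample sizes, the norm and the regularization. The same construction also gives fast rates.

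## 1 Introduction

Neural EOT solvers recover a transport plan between distributions $\mathbb P$ and $\mathbb Q$ from $N$ source samples and $M$ unpaired target samples. Several of them maximize the weak dual objective over a class $\mathcal F$ of potentials (Mokrov et al., 2024; Korotin et al., 2024; Dyachenko et al., 2026). The basic guarantee is Theorem 4 of Mokrov et al. (2024). It states that the empirical maximizer $\hat f$ satisfies

$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\hat f})\le \frac4\varepsilon\mathcal R_N(\mathcal F^C,\mathbb P)+\frac4\varepsilon\mathcal R_M(\mathcal F,\mathbb Q)+\Delta, \tag{1}
$$

where $\mathcal R$ is the Rademacher complexity, $\mathcal F^C$ is the class of $C$-transforms and $\Delta$ is the approximation error.

The second term of (1) is familiar from supervised learning. The first is harder. It involves the cost, the regularization $\varepsilon$ and the behaviour of the potentials in regions where target data almost never appear. Later analyses control it by restricting the cost or the parametrization (§4). We change the estimator so that the term does not arise.

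**Contributions.**

1. We construct a potential $\bar h_0$ from lower envelopes of $\mathcal F$ (§3.1). With $n=\min\{N+1,\lceil M/2\rceil\}$, it satisfies
$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\bar h_0})\le \tfrac2\varepsilon\mathcal R_n(\mathcal F,\mathbb Q)+\Delta .$$
For $N\ge (M-1)/2$, this implies **(1) with its first term deleted** and the other constants unchanged. We also give a high-probability version (§3.2).
2. We prove a localized bound that again involves no $C$-transforms. It gives the rate $d\log n/n$ for every bounded class of pseudo-dimension $d$ (§3.3).
3. We show that a new estimator is necessary. For the quadratic cost, every estimator in $\operatorname{conv}\mathcal F$ can have error of order $1/\varepsilon$ while ours has error $e^{-\Omega(1/\varepsilon)}$. We also prove a matching lower bound for arbitrary estimators (§3.4).

**Notations.** The sets $\mathcal X\subset\mathbb R^{D_x}$ and $\mathcal Y\subset\mathbb R^{D_y}$ are compact, the cost $c:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous, and $\varepsilon>0$. The distribution $\mathbb P$ on $\mathcal X$ is arbitrary. The distribution $\mathbb Q$ on $\mathcal Y$ has a density with finite differential entropy $H(\mathbb Q)$. We write $\mu f=\int f\,d\mu$, and $\sigma_i$ denote independent uniform signs. The symbol $C_0$ stands for an absolute constant that may change between lines.

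## 2 Background

### 2.1 Entropic OT and its weak dual

Let $C(x,\mu)=\int c(x,y)\,d\mu(y)-\varepsilon H(\mu)$. The EOT problem is

$$J^*=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int C(x,\pi(\cdot|x))\,d\mathbb P(x),$$

where $\Pi(\mathbb P,\mathbb Q)$ is the set of couplings. The value is finite and the minimizer $\pi^*$ is unique (Nutz, 2021). We abbreviate $\pi^*_x=\pi^*(\cdot|x)$.

A *potential* is a Borel function $h:\mathcal Y\to[-\infty,\infty)$ that is bounded above and $\mathbb Q$-integrable. Its $C$-transform, conditional plans and dual objective are

$$
h^C(x)=-\varepsilon\log\int_{\mathcal Y}e^{\frac{h(y)-c(x,y)}\varepsilon}dy,\qquad 
\frac{d\mu^h_x}{dy}=e^{\frac{h^C(x)+h(y)-c(x,y)}\varepsilon},\qquad 
J(h)=\mathbb Ph^C+\mathbb Qh .
$$

Set $d\pi^h=d\mu_x^h\,d\mathbb P$, $k_h(x)=\mathrm{KL}(\pi_x^*\|\mu_x^h)$ and $K(h)=\mathbb Pk_h=\mathrm{KL}(\pi^*\|\pi^h)$. Expanding the logarithm in $k_h$ and then integrating gives

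$$
h^C(x)=C(x,\pi_x^*)-\pi^*_xh-\varepsilon k_h(x)\quad\mathbb P\text{-a.e.},\qquad\qquad \varepsilon K(h)=J^*-J(h). \tag{2}
$$

For continuous $h$, the second identity is Theorem 2 of Mokrov et al. (2024), and the first holds at every $x$ with $C(x,\pi_x^*)<\infty$.

The map $h\mapsto h^C(x)$ is concave by Hölder's inequality. For a constant $a$, it also satisfies

$$h\le f-a\quad\Longrightarrow\quad h^C\ge f^C+a. \tag{3}$$

Finally, if $f$ is continuous and $\mathbb Q$ is the second marginal of $\pi^f$, then $\pi^*=\pi^f$. Indeed, the primal value of $\pi^f$ then equals $J(f)\le J^*$.

### 2.2 Learning from samples

We observe independent i.i.d. samples of sizes $N$ and $M$ from $\mathbb P$ and $\mathbb Q$. For a nonempty class $\mathcal F$ of continuous functions on $\mathcal Y$, put

$$
\mathcal R_n(\mathcal F,\mathbb Q)=\frac1n\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(y_i),\qquad \Delta=\inf_{f\in\mathcal F}K(f),
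$$

where the $y_i\sim\mathbb Q$ are independent. These are the quantities in (1), with $\mathcal F^C=\{f^C:f\in\mathcal F\}$. We assume that $\mathcal R_n(\mathcal F,\mathbb Q)$ is finite.

## 3 Learning EOT plans with lower envelopes

We first define the estimator (§3.1), then bound its error (§3.2, §3.3), and finally give lower bounds (§3.4). Appendix A contains the proofs.

### 3.1 Envelope potentials

Raising a potential on a set of tiny $\mathbb Q$-mass is invisible on target samples, yet it can change the $C$-transform drastically. Lowering a potential can only increase its transform, by (3). This asymmetry suggests taking a pointwise infimum over $\mathcal F$.

Let $n=\min\{N+1,\lceil M/2\rceil\}$. Take source points $x_1,\dots,x_{n-1}$, and label $2n-1$ of the target points as $z_1,\dots,z_n,y_2,\dots,y_n$. For $t=1,\dots,n$, define a score and an envelope by

$$
W_t(f)=\sum_{i<t}f^C(x_i)-\sum_{i=t+1}^nf(y_i)+\sum_{i=1}^nf(z_i),\qquad 
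h_t(y)=\inf_{f\in\mathcal F}\{f(y)-W_t(f)\}. \tag{4}
$$

Given a burn-in $m\in\{0,\dots,n-1\}$, the estimator is

$$\bar h_m=\frac1{n-m}\sum_{t=m+1}^nh_t .$$

It is a single potential, so $\pi^{\bar h_m}$ is again a conditional energy-based model. If all members of $\mathcal F$ are $L$-Lipschitz, then so is $\bar h_m$.

The scores are chosen so that lower bounds on the objectives $J(h_t)$ telescope. What remains after the cancellation is

$$
\mathcal O_{n,m}=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big\{\sum_{i=1}^n\big(f(z_i)-f(y_i)\big)-\varepsilon\sum_{i=1}^mk_f(x_i)\Big\}.
$$

In this formula, the pairs $(x_i,y_i)\sim\pi^*$ and the points $z_i\sim\mathbb Q$ are all independent. Pairs appear only in the analysis.

**Theorem 1 (Quality of the envelope plan).** *Almost surely, $\bar h_m$ is a potential. For every $0\le m<n$,*

$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\bar h_m})\le\frac n{n-m}\Big[\frac{\mathcal O_{n,m}}\varepsilon+\Delta\Big],\qquad\text{and}\qquad \mathcal O_{n,m}\le2\mathcal R_n(\mathcal F,\mathbb Q).
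$$

### 3.2 Generalization bounds without the C-transform

Taking $m=0$ gives our main result.

**Theorem 2 (Transform-free learning guarantees).** *For all $c,\varepsilon,\mathbb P,\mathbb Q,\mathcal F$ as above,*

$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\bar h_0})\le\underbrace{\frac2\varepsilon\,\mathcal R_n(\mathcal F,\mathbb Q)}_{\text{estimation}}+\underbrace{\vphantom{\frac2\varepsilon}\Delta}_{\text{approximation}} . \tag{5}
$$

*If $N\ge(M-1)/2$, the estimation term is at most $4\varepsilon^{-1}\mathcal R_M(\mathcal F,\mathbb Q)$. If $|f|\le b$ for all $f\in\mathcal F$, then for any $N,M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{KL}(\pi^*\|\pi^{\bar h_0})\le\frac2\varepsilon\mathcal R_n(\mathcal F,\mathbb Q)+\frac{8b}\varepsilon\sqrt{\frac{\log(3/\delta)}n}+\Delta. \tag{6}
$$

Neither the cost nor the source distribution enters the estimation terms. Running the construction on $\operatorname{conv}\mathcal F$ leaves these terms unchanged and can only decrease $\Delta$.

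### 3.3 Fast rates

With a positive burn-in, the negative term in $\mathcal O_{n,m}$ localizes the supremum. Let $\mathcal G=\{f-f'-\mathbb Q(f-f'):f,f'\in\mathcal F\}$. We use a population version of the offset complexity of Liang et al. (2015):

$$
\omega_n(\alpha)=\mathbb E\sup_{u\in\mathcal G}\Big\{\frac1n\sum_{i=1}^n\sigma_iu(y_i)-\alpha\,\mathbb Qu^2\Big\},\qquad y_i\sim\mathbb Q .
$$

Let $\gamma\in[0,1]$ be the spectral gap of $\pi^*$. This is the largest constant such that $\int\operatorname{Var}_{\pi_x^*}(u)\,d\mathbb P(x)\ge\gamma\operatorname{Var}_{\mathbb Q}(u)$ for all bounded $u$.

**Theorem 3 (Localized guarantees).** *Suppose that $|f|\le b$ for all $f\in\mathcal F$, and let $\eta=m/n\in(0,1)$. Then*

$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\bar h_m})\le\frac4{(1-\eta)\varepsilon}\,\omega_n\Big(\frac{\eta\gamma}{32(\varepsilon+b)}\Big)+\frac{1+\eta}{1-\eta}\,\Delta . \tag{7}
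$$

*If $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$, the first term is at most*

$$\frac{C_0\,(1+b/\varepsilon)}{\eta(1-\eta)\gamma}\cdot\frac{d\log(en)}n .$$

*If $\mathcal F$ lies in a linear space of dimension $d$, this holds with $C_0=32$ and without the logarithm.*

The estimator does not need to know $\gamma$ or $b$. Two standard arguments show that $\gamma$ is always positive and often polynomial in $\varepsilon$.

**Lemma 1 (Size of the gap).** *One always has $\gamma\ge e^{-2(\max c-\min c)/\varepsilon}$. Suppose further that $\operatorname{Var}_{\mathbb P}(\varphi)\le C_{\mathbb P}\,\mathbb P\|\nabla\varphi\|^2$ for all $\varphi\in C^1(\mathbb R^{D_x})$, that $c$ and $\nabla_xc$ are continuous on $\mathbb R^{D_x}\times\mathcal Y$, and that $\|\nabla_xc\|\le L$ on $\mathcal X\times\mathcal Y$. Then $1/\gamma\le1+C_{\mathbb P}L^2/\varepsilon^2$.*

### 3.4 Lower bounds

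A sharper analysis of the empirical maximizer could not give (5). Neither could penalizing it or averaging several members of $\mathcal F$.

**Theorem 4 (The convex hull is not enough).** *Let $\varepsilon\le1/50$, $NM\le e^{1/(6\varepsilon)}$ and $c(x,y)=\frac12\|x-y\|^2$. There are compact sets $\mathcal X,\mathcal Y$ in the ball of radius $2$ in $\mathbb R^{64N}$, a finite class $\mathcal F$ of linear functions bounded by $2$ on $\mathcal Y$, and a finite family of absolutely continuous pairs $(\mathbb P,\mathbb Q)$ with the following properties.*

1. *Every pair has $\Delta=0$ and $\mathcal R_j(\mathcal F,\mathbb Q)\le128\,e^{-1/(6\varepsilon)}$ for all $j\ge1$.*
2. *Every estimator $\hat f$ with values in $\operatorname{conv}\mathcal F$ has $\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\hat f})\ge1/(8\varepsilon)$ for some pair.*

On this family, (5) bounds the error of $\bar h_0$ by $256\,\varepsilon^{-1}e^{-1/(6\varepsilon)}$.

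The next result applies to all estimators of the conditional plans, including those not given by a potential. It shows that the factor $1/\varepsilon$ in (5) and the dependence on the smaller sample size are both necessary.

**Theorem 5 (Minimax lower bound).** *Let $0<\varepsilon\le B$, $N,M\ge1$ and $\mathcal F=\{y\mapsto By,\ y\mapsto-By\}$. There are compact sets $\mathcal X,\mathcal Y\subset[0,1]$, a continuous cost and two absolutely continuous pairs $(\mathbb P,\mathbb Q)$ with $\Delta=0$ such that every data-dependent Markov kernel $\hat\mu$ satisfies, for one of the pairs,*

$$
\mathbb E\int\mathrm{KL}(\pi^*_x\|\hat\mu_x)\,d\mathbb P(x)\ge\frac1{200}\min\Big\{1,\frac B{\varepsilon\sqrt{\min(N,M)}}\Big\}.
$$

Here $\mathcal R_n(\mathcal F,\mathbb Q)\le B/\sqrt n$ and $n\ge\min(N,M)/2$. Hence (5) is tight up to an absolute constant whenever $\varepsilon\le B\le\varepsilon\sqrt{\min(N,M)}$.

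## 4 Related works

We review statistical results for EOT and then the learning-theoretic ideas on which the construction draws.

### 4.1 Statistical guarantees for EOT plans

The closest result is (1). Several later works obtain explicit rates in special cases.

- Korotin et al. (2024) prove the rate $n^{-1/2}$ for Gaussian mixture potentials, and Wang & Goldfeld (2024) prove it for shallow networks. Both use the quadratic cost.
- Kolesov et al. (2024) bound the transform term for entropic barycenters. They obtain a dimension-dependent exponent for Lipschitz costs and the rate $n^{-1/2}$ for quadratic costs on features.
- Dyachenko et al. (2026) obtain $n^{-1/2}$ for neural networks and the quadratic cost, with constants depending on $\varepsilon$, the dimension and the architecture.
- Puchkin et al. (2026) obtain a rate of order $\log^3n/n$ when $\Delta$ is small. They assume a Lipschitz finite-dimensional parametrization and an Ornstein–Uhlenbeck reference process whose drift rate times horizon is at least of order $\log\log n$. Theorem 3 needs neither assumption. They allow unbounded targets, which we do not treat.

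A general way to control transforms is through sup-norm covers of $\mathcal F$ (Groppe & Hundrieser, 2024; Chewi et al., 2024, Lemma 3.6). Such covers measure the class on all of $\mathcal Y$, whereas our complexities measure it under $\mathbb Q$.

Rigollet & Stromme (2025) and Leung et al. (2026) study a different estimand, the density of $\pi^*$ relative to $\mathbb P\times\mathbb Q$. The latter find its minimax rate for power costs, up to logarithms, and it involves a dimension-dependent power of $1/\varepsilon$.

### 4.2 Improper and online learning

The $C$-transform resembles a soft adversarial loss. Montasser et al. (2019) showed that adversarially robust classification can require predictors outside the class, and Theorem 4 uses a hidden-subset construction in the spirit of theirs. Montasser (2026) and Hanneke & Shaeiri (2026) obtain robust sample complexity linear in the VC dimension. Those are distribution-free results for binary classification.

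Our telescoping argument adapts the method of relaxations with random playout (Rakhlin et al., 2012a), which Wu et al. (2024) apply to unknown feature distributions. It is also inspired by the use of shattering probabilities as a measure of progress in Goel et al. (2023). Discarding early terms is suffix averaging (Rakhlin et al., 2012b). The ingredient specific to this paper is the envelope (4), which exchanges one target sample for one $C$-transform at no loss.

## 5 Illustrations

### 5.1 Norm-bounded networks

Mokrov et al. (2024) left explicit bounds for neural architectures to future work. Let $\mathcal F$ consist of bias-free ReLU networks of depth $\ell$ and arbitrary width, whose $j$-th weight matrix has Frobenius norm at most $B_j$. Put $B=\prod_jB_j$ and $r^2=\int\|y\|^2d\mathbb Q$.

Golowich et al. (2018, Theorem 1) prove that $\mathcal R_n(\mathcal F,\mathbb Q)\le rB(\sqrt{2\ell\log2}+1)/\sqrt n$. Therefore, for every continuous cost,

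$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\bar h_0})\le\frac{2rB(\sqrt{2\ell\log 2}+1)}{\varepsilon\sqrt n}+\Delta .
$$

On $[0,1]$ this class contains $y\mapsto\pm By$. For fixed depth and $r\le1$, Theorem 5 thus shows that the rate is minimax optimal over costs in the range $\varepsilon\le B\le\varepsilon\sqrt{\min(N,M)}$.

As an example, take the latent-space cost $\frac12\|x-G(y)\|^2$ of Mokrov et al. (2024), with a compact latent domain. The estimation term depends neither on the generator $G$ nor on the image resolution.

### 5.2 Networks with unrestricted weights

Let $\mathcal F$ be a fixed ReLU architecture with arbitrary weights and outputs clipped to $[-b,b]$, and let $d$ be its pseudo-dimension. Such a class typically has no finite sup-norm cover at small scales. Under the further assumptions of Lemma 1, for even $n$, Theorem 3 still gives

$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\bar h_{n/2}})\le C_0\Big(1+\frac b\varepsilon\Big)\Big(1+\frac{C_{\mathbb P}L^2}{\varepsilon^2}\Big)\frac{d\log(en)}n+3\Delta .
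$$

## 6 Discussion

Up to the necessary factor $1/\varepsilon$, an EOT plan can be learned at the Rademacher rate of the potential class under the target distribution. The additional term in (1) comes from requiring the estimator to belong to the class.

The main **limitation** is computational. Evaluating $h_t(y)$ requires an optimization over $\mathcal F$, and we do not claim an efficient implementation. Also, when $N<(M-1)/2$, the bounds (1) and (5) are not comparable in general.

## A Proofs

Every expression optimized over $\mathcal F$ below is continuous in $f$ for the sup norm, and $\mathcal F$ is separable in that norm. All suprema and infima are therefore measurable.

### A.1 Proof of Theorem 1

Since $k_f\ge0$, symmetrization gives

$$n\mathcal O_{n,m}\le\mathbb E\sup_f\sum_{i=1}^n\sigma_i\big(f(z_i)-f(y_i)\big)\le2n\mathcal R_n(\mathcal F,\mathbb Q)\qquad(0\le m\le n).$$

Introduce auxiliary points $x_n\sim\mathbb P$ and $y_1\sim\mathbb Q$ so that all the $x_i,y_i,z_i$ are independent. For $t=0,\dots,n$, put

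$$
V_t=\sup_{f\in\mathcal F}\Big\{\sum_{i\le t}f^C(x_i)-\sum_{i>t}f(y_i)+\sum_{i=1}^nf(z_i)\Big\}.
$$

**Step 1: an upper bound on $\mathbb EV_t$.** By (2),

$$
V_t=\sum_{i\le t}C(x_i,\pi^*_{x_i})+\sup_f\Big\{\sum_{i=1}^nf(z_i)-\sum_{i\le t}\pi^*_{x_i}f-\sum_{i>t}f(y_i)-\varepsilon\sum_{i\le t}k_f(x_i)\Big\}.
$$

Given all the variables so far, draw $y_i'\sim\pi^*_{x_i}$ independently for $i\le t$. Then $\pi^*_{x_i}f$ is the conditional expectation of $f(y'_i)$. Moving this expectation outside the supremum can only increase the value. The pairs $(x_i,y_i')_{i\le t}$ are i.i.d. with law $\pi^*$ and are independent of $(y_i)_{i>t}$ and $(z_i)$. Hence

$$\mathbb EV_t\le tJ^*+n\mathcal O_{n,t}. \tag{8}$$

Inserting any fixed $f$ shows that $V_t$ is bounded below, so $V_t$ is integrable. It also shows that

$$\mathbb EV_n\ge n\sup_{f\in\mathcal F}J(f)=n(J^*-\varepsilon\Delta). \tag{9}$$

**Step 2: exchanging a target point for a source point.** By the definitions,

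$$h_t(y_t)=-\sup_f\{W_t(f)-f(y_t)\}=-V_{t-1}.$$

The function $h_t$ does not depend on $x_t$ or $y_t$, and it is bounded above. Since $V_{t-1}$ is integrable, Fubini's theorem shows that $h_t$ is almost surely $\mathbb Q$-integrable. Thus $h_t$ and $\bar h_m$ are potentials.

For every $f\in\mathcal F$ we have $h_t\le f-W_t(f)$ on all of $\mathcal Y$. Property (3) therefore gives

$$h_t^C(x_t)\ge\sup_f\{f^C(x_t)+W_t(f)\}=V_t .$$

Let $\mathbb E_{x_t}$ and $\mathbb E_{y_t}$ denote integration over the indicated variable alone. We obtain

$$J(h_t)=\mathbb E_{x_t}h_t^C(x_t)+\mathbb E_{y_t}h_t(y_t)\ge\mathbb E_{x_t}V_t-\mathbb E_{y_t}V_{t-1}. \tag{10}$$

**Step 3: telescoping.** Concavity of $J$ and (8)–(10) yield

$$
(n-m)\,\mathbb EJ(\bar h_m)\ge\sum_{t=m+1}^n(\mathbb EV_t-\mathbb EV_{t-1})=\mathbb EV_n-\mathbb EV_m\ge(n-m)J^*-n\varepsilon\Delta-n\mathcal O_{n,m}.
$$

The second identity in (2) completes the proof. ∎

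### A.2 Proof of Theorem 2

Inequality (5) is Theorem 1 with $m=0$. By Jensen's inequality in the last sign, $j\mathcal R_j(\mathcal F,\mathbb Q)$ is nondecreasing in $j$. If $N\ge(M-1)/2$, then $n=\lceil M/2\rceil$, and so $2\mathcal R_n\le2(M/n)\mathcal R_M\le4\mathcal R_M$.

To prove (6), fix $g\in\mathcal F$ and put $\lambda=\log(3/\delta)$ and $U_t=V_t-g^C(x_t)$. Sum (10) over $t$ and use $V_n\ge\sum_i(g^C(x_i)+g(z_i))$. This gives

$$nJ(\bar h_0)\ge nJ(g)-S_1-S_2-S_3,$$

where

$$
S_1=\sum_{t=1}^n(U_t-\mathbb E_{x_t}U_t),\qquad S_2=\sum_{t=1}^n(\mathbb E_{y_t}V_{t-1}-V_{t-1}),\qquad S_3=V_0-\sum_{i=1}^n(g(z_i)-\mathbb Qg).
$$

Each of the next three bounds fails with probability at most $\delta/3$.

**Analysis of $S_1$.** Given all $y_i$ and $z_i$, the summands are martingale differences in $x_1,\dots,x_n$. By (3), $|f^C-g^C|\le2b$ for $f\in\mathcal F$. Thus $U_t$ stays in an interval of length $4b$ as $x_t$ varies. The Azuma–Hoeffding inequality gives $S_1\le b\sqrt{8n\lambda}$.

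**Analysis of $S_2$.** Given all $x_i$ and $z_i$, the variable $V_{t-1}$ depends only on $y_t,\dots,y_n$. The summands are therefore martingale differences in the reverse order $y_n,\dots,y_1$, with conditional ranges of length at most $2b$. Hence $S_2\le b\sqrt{2n\lambda}$.

**Analysis of $S_3$.** Its mean is at most $2n\mathcal R_n(\mathcal F,\mathbb Q)$. Changing one $z_i$ changes it by at most $4b$, and changing one $y_i$ changes it by at most $2b$. McDiarmid's inequality gives $S_3\le2n\mathcal R_n(\mathcal F,\mathbb Q)+b\sqrt{10n\lambda}$.

Since $\sqrt8+\sqrt2+\sqrt{10}<8$, choosing $g$ with $K(g)$ close enough to $\Delta$ proves (6). ∎

### A.3 Proof of Theorem 3

We use the contraction inequality with an offset (Meir & Zhang, 2003, Lemma 5). For a $1$-Lipschitz function $\phi$ and real functionals $d_i$ and $A$, it states that

$$
\mathbb E_\sigma\sup_u\Big\{\sum_i\sigma_i\phi(d_i(u))-A(u)\Big\}\le\mathbb E_\sigma\sup_u\Big\{\sum_i\sigma_id_i(u)-A(u)\Big\}. \tag{11}
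$$

Put $a=1/(8(\varepsilon+b))$, $\alpha=a\eta\gamma/4$ and $v_u(x)=\operatorname{Var}_{\pi_x^*}(u)$.

**Step 1: curvature.** We claim that for $f,g\in\mathcal F$ and every $x$ with $C(x,\pi_x^*)<\infty$,

$$\varepsilon k_f(x)+\varepsilon k_g(x)\ge a\,v_{f-g}(x). \tag{12}$$

Let $Y,Y'\sim\pi_x^*$ be independent. Let $r_f$ be the ratio of the densities of $\mu_x^f$ and $\pi_x^*$, defined where the latter is positive. Then $k_f(x)=-\mathbb E\log r_f(Y)$ and $\mathbb Er_f(Y)\le1$. Jensen's inequality gives $\mathbb E\log\frac{r_f(Y)+r_f(Y')}2\le0$. With $\psi=\log\cosh$ and $\xi_f=\log r_f(Y)-\log r_f(Y')$, it follows that

$$k_f(x)\ge\mathbb E\log\frac{r_f(Y)+r_f(Y')}{2\sqrt{r_f(Y)r_f(Y')}}=\mathbb E\,\psi(\xi_f/2).$$

The function $\psi$ is even and convex. Hence $k_f(x)+k_g(x)\ge2\,\mathbb E\psi(S)$, where

$$S=\frac{\xi_f-\xi_g}4=\frac{(f-g)(Y)-(f-g)(Y')}{4\varepsilon}.$$

For $s\ge0$ we have $\psi'(s)=\tanh s\ge s/(1+s)$, so $\psi(s)\ge s^2/(2(1+|s|))$ for all $s$. Since $|S|\le b/\varepsilon$ and $\mathbb ES^2=v_{f-g}(x)/(8\varepsilon^2)$, claim (12) follows.

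**Step 2: reduction to $\omega_n$.** Fix $g\in\mathcal F$. For $f\in\mathcal F$ write $u=f-g-\mathbb Q(f-g)\in\mathcal G$, and let $A(u)=2n\alpha\,\mathbb Qu^2$. The definition of $\gamma$ gives $am\,\mathbb Pv_u\ge2A(u)$. The sum $\sum_i(g(z_i)-g(y_i))$ has mean zero, so (12) implies

$$n\mathcal O_{n,m}\le m\varepsilon K(g)+T_1+T_2,$$

where

$$
T_1=\mathbb E\sup_{u\in\mathcal G}\Big\{\sum_{i\le n}(u(z_i)-u(y_i))-A(u)\Big\},\qquad 
T_2=\mathbb E\sup_{u\in\mathcal G}\Big\{a\sum_{i\le m}(\mathbb Pv_u-v_u(x_i))-A(u)\Big\}.
$$

Symmetrization gives $T_1\le2n\omega_n(\alpha)$.

For $T_2$, draw $y_i,y_i'\sim\pi^*_{x_i}$ conditionally independently and set $d_i(u)=u(y_i)-u(y_i')$. Then $v_u(x_i)=\frac12\mathbb E[d_i(u)^2|x_i]$. Jensen's inequality followed by symmetrization gives

$$T_2\le\mathbb E\sup_u\Big\{\sum_{i\le m}\sigma_i\,a\,d_i(u)^2-A(u)\Big\}.$$

We have $|d_i(u)|\le4b$, and $s\mapsto as^2$ is $1$-Lipschitz on $[-4b,4b]$. By (11), we may replace $a\,d_i(u)^2$ by $d_i(u)$. Each of the sequences $(y_i)$ and $(y_i')$ is i.i.d. with law $\mathbb Q$. Splitting the supremum therefore gives

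$$T_2\le2\,\mathbb E\sup_u\Big\{\sum_{i\le m}\sigma_iu(y_i)-n\alpha\,\mathbb Qu^2\Big\}\le2n\omega_n(\alpha).$$

The last step adds $n-m$ centered terms by Jensen's inequality.

Taking the infimum over $g$ yields $\mathcal O_{n,m}\le\eta\varepsilon\Delta+4\omega_n(\alpha)$. Theorem 1 now gives (7).

**Step 3: linear classes.** Let $(e_j)$ be an $L^2(\mathbb Q)$-orthonormal basis of the span of $\mathcal G$, which has dimension at most $d$. Set $\zeta_j=\frac1n\sum_i\sigma_ie_j(y_i)$. Maximizing over the whole span gives $\omega_n(\alpha)\le\mathbb E\|\zeta\|^2/(4\alpha)\le d/(4\alpha n)$. Substitution into (7) gives the constant $32$.

**Step 4: finite pseudo-dimension.** Members of $\mathcal G$ are bounded by $\beta=4b$, and $\alpha\le1/(8\beta)$. Let $\mathbb Q_n,\mathbb Q_n'$ be independent empirical measures of $\mathbb Q$, and define

$$\hat\omega(s)=\mathbb E\sup_{u\in\mathcal G}\frac1n\sum_i\big(\sigma_iu(y_i)-s\,u(y_i)^2\big).$$

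This function is nonnegative and nonincreasing. Note that $\mathbb Q_n-3\mathbb Q_n'=2(\mathbb Q_n-\mathbb Q'_n)-(\mathbb Q_n+\mathbb Q_n')$. Jensen's inequality, symmetrization and (11) then give

$$
\mathbb E\sup_u(\mathbb Q_n-3\mathbb Q)u^2\le2\,\mathbb E\sup_u\frac1n\sum_i(2\sigma_i-1)u(y_i)^2\le8\beta\,\hat\omega\Big(\frac1{4\beta}\Big).
$$

Consequently,

$$\omega_n(\alpha)\le\hat\omega(\alpha/3)+\frac{8\alpha\beta}3\,\hat\omega\Big(\frac1{4\beta}\Big)\le\frac43\,\hat\omega(\alpha/3).$$

By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension at most $d$ has $L^1$ packing number at most $e(d+1)(2e/\tau)^d$ at scale $\tau\in(0,1]$, under any probability measure. Rescale $\mathcal F$, cover $f$ and $f'$, and discretize the constant $\mathbb Q(f-f')\in[-2b,2b]$. This gives a $(3b/n)$-net of $\mathcal G$ in $L^1(\mathbb Q_n)$. Its elements are bounded by $\beta$, and its cardinality $\mathcal N$ satisfies $\log\mathcal N\le C_0d\log(en)$.

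For fixed $u$, the inequality $\cosh t\le e^{t^2/2}$ gives

$$\mathbb E_\sigma\exp\Big(2s\sum_i\big(\sigma_iu(y_i)-s\,u(y_i)^2\big)\Big)\le1 .$$

The expected maximum of the inner sum over the net is therefore at most $\log\mathcal N/(2s)$. Accounting for the radius of the net,

$$\hat\omega(s)\le\frac{C_0d\log(en)}{2sn}+\frac{3b}n(1+2s\beta).$$

Take $s=\alpha/3$ and use $b\le1/(32\alpha)$. We obtain $\omega_n(\alpha)\le C_0d\log(en)/(\alpha n)$, as required. ∎

### A.4 Proof of Lemma 1

For a bounded cost, there is a bounded function $w$ such that $d\pi_x^*(y)\propto e^{(w(y)-c(x,y))/\varepsilon}d\mathbb Q(y)$ (Nutz, 2021, Section 4).

Put $\kappa=e^{-2(\max c-\min c)/\varepsilon}$. This representation gives $\pi_x^*\ge\kappa\pi^*_{x'}$ for all $x,x'\in\mathcal X$. Integrating over $x'\sim\mathbb P$ gives $\pi_x^*\ge\kappa\mathbb Q$. Since $\operatorname{Var}_\mu(u)=\min_s\mu(u-s)^2$, we obtain $\gamma\ge\kappa$.

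Under the further assumptions, $\varphi(x)=\pi_x^*u$ is $C^1$, with $\nabla\varphi(x)=-\varepsilon^{-1}\operatorname{Cov}_{\pi_x^*}(u,\nabla_xc(x,\cdot))$. By Cauchy–Schwarz, $\|\nabla\varphi\|^2\le L^2v_u/\varepsilon^2$ on $\mathcal X$. The law of total variance gives

$$\operatorname{Var}_{\mathbb Q}(u)=\mathbb Pv_u+\operatorname{Var}_{\mathbb P}(\varphi)\le(1+C_{\mathbb P}L^2/\varepsilon^2)\,\mathbb Pv_u .\qquad∎$$

### A.5 Proof of Theorem 4

**Construction.** Put $D=64N$, $\theta=De^{-1/(3\varepsilon)}$ and $\rho=\frac\varepsilon6e^{-1/(3\varepsilon)}$. The assumptions imply

$$M\theta\le64e^{-1/(6\varepsilon)}\le\tfrac1{48},\qquad 6\rho\le 6\rho/\varepsilon\le\theta .$$

Let $\Gamma_0=[0,\rho/D]^D$ and $\Gamma_i=e_i+\Gamma_0$, where $e_1,\dots,e_D$ is the standard basis. Take $\mathcal X=\bigcup_{i\ge1}\Gamma_i$ and $\mathcal Y=\Gamma_0\cup\mathcal X$.

For $s\in[0,1]^D$, let $f_s(y)=-\langle s,y\rangle$. Write $f_T$ when $s$ is the indicator vector of $T\subset\{1,\dots,D\}$, and set $\mathcal F=\{f_T:|T|=8N\}$. Every member of $\operatorname{conv}\mathcal F$ is some $f_s$ with $\sum_is_i=8N$.

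For $|T|=8N$, let $\mathbb P_T$ be uniform on $\bigcup_{i\in T}\Gamma_i$, and let $\mathbb Q_T=\int\mu_x^{f_T}d\mathbb P_T(x)$. By §2.1, this pair has $\pi^*=\pi^{f_T}$, so $\Delta=0$.

For $x\in\Gamma_i$ and $y\in\Gamma_j$, the value $f_s(y)-c(x,y)$ is within $3\rho$ of

$$-\tfrac12\ \ (j=0),\qquad -s_i\ \ (j=i),\qquad -1-s_j\ \ (j\ne0,i). \tag{13}$$

Indeed, moving $x$ and $y$ to the base corners of their cubes changes $f_s$ by at most $\rho$ and $c$ by at most $\sqrt2\rho+\rho^2/2\le2\rho$.

**Proof of part 1.** Let $x\in\Gamma_i$ with $i\in T$. By (13), the values of $f_T-c(x,\cdot)$ on $\Gamma_0$ exceed its values elsewhere by at least $\frac12-6\rho\ge\frac13$. Hence

$$\mu_x^{f_T}(\mathcal Y\setminus\Gamma_0)\le\theta\,\mu_x^{f_T}(\Gamma_0). \tag{14}$$

Every $|f_s|$ is at most $\rho$ on $\Gamma_0$ and at most $1+\rho$ elsewhere. Therefore

$$\mathcal R_j(\mathcal F,\mathbb Q_T)\le\mathbb Q_T\sup_s|f_s|\le\rho+\theta\le2\theta\le128e^{-1/(6\varepsilon)}.$$

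**Proof of part 2.** For $x\in\Gamma_i$ with $i\in T$, (13) and (14) give

$$
f_T^C(x)\ge-\varepsilon\log|\Gamma_0|+\tfrac12-3\rho-\varepsilon\theta,\qquad f_s^C(x)\le-\varepsilon\log|\Gamma_0|+s_i+3\rho .
$$

Here $|\Gamma_0|$ is the volume, and the second bound keeps only $\Gamma_i$ in the integral. Also, $\mathbb Q_Tf_T\ge-2\theta$ and $\mathbb Q_Tf_s\le0$. Writing $\bar s_T=\frac1{8N}\sum_{i\in T}s_i\in[0,1]$, we obtain

$$\varepsilon K(f_s)=J(f_T)-J(f_s)\ge\tfrac12-\bar s_T-4\theta. \tag{15}$$

Draw $T$ uniformly at random, and let $f_s$ be the output of the estimator. Suppose first that its target sample is replaced by an independent uniform sample from $\Gamma_0$. Let $I$ be the set of indices of the cubes visited by the source sample, so that $|I|\le N$. Given the data, each $i\notin I$ belongs to $T$ with probability $(8N-|I|)/(64N-|I|)\le\frac18$. Hence $\mathbb E\sum_{i\in T}s_i\le N+\frac18\cdot8N$, which means $\mathbb E\bar s_T\le\frac14$.

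By (13) and (14), $\mathbb Q_T$ dominates $(1-\theta)e^{-6\rho/\varepsilon}\ge1-2\theta$ times the uniform law on $\Gamma_0$. Restoring the true target sample therefore changes $\mathbb E\bar s_T$ by at most $2M\theta$. Now (15) gives

$$\varepsilon\,\mathbb EK(f_s)\ge\tfrac14-6M\theta\ge\tfrac18$$

on average over $T$, and hence for some $T$. ∎

### A.6 Proof of Theorem 5

We build a chain of length about $B/\varepsilon$ along which the two plans move mass in opposite directions. The marginals essentially differ only at the ends of the chain.

**Construction.** Put

$$\nu=\min(N,M),\qquad k=\lfloor B/\varepsilon\rfloor\ge \frac B{2\varepsilon},\qquad \tau=\frac{\varepsilon\log2}B,\qquad q=\tfrac12\min\{1/k,\nu^{-1/2}\}.$$

Note that $k\tau\le\log2$. For small $r>0$, let $\mathcal Y\subset[0,1]$ be the union of the disjoint intervals $E_j=[j\tau,j\tau+r]$, $0\le j\le k$. Let $\mathcal X\subset[0,1]$ be a union of disjoint nondegenerate closed intervals $I_0,\dots,I_{k+1}$. On $I_i\times E_j$, set $c=0$ if $j\in\{i-1,i\}$ and $c=1/r$ otherwise. This cost is continuous.

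Let $\mathbb P_\pm$ be uniform within each interval, with masses

$$
\mathbb P_\pm(I_i)=q\ \ (1\le i\le k),\qquad \mathbb P_\pm(I_0)=\tfrac{1-kq}2\pm\kappa,\qquad \mathbb P_\pm(I_{k+1})=\tfrac{1-kq}2\mp\kappa .
$$

Here $\kappa=0$ if $M\le N$, and $\kappa=q/6$ otherwise. Let $\mu_x^\pm$ be the conditional plans of the potentials $\pm By$, and put $\mathbb Q_\pm=\int\mu^\pm_xd\mathbb P_\pm(x)$. By §2.1, these are the optimal conditional plans, so $\Delta=0$.

**The limiting model.** We have $e^{B\tau/\varepsilon}=2$. As $r\to0$, the total variation distance between $\mu_x^\pm$ and the following kernels thus tends to zero, uniformly in $x$.

- From $I_i$ with $1\le i\le k$, the $+$ kernel selects $E_i$ with probability $2/3$ and $E_{i-1}$ with probability $1/3$. The $-$ kernel swaps these probabilities.
- Both kernels send $I_0$ to $E_0$ and $I_{k+1}$ to $E_k$.
- The output is uniform in the selected interval.

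Under these kernels, each interior interval $E_j$ receives mass $q$ for both signs. The interval $E_0$ receives mass $\frac{1-kq}2+\frac q2\pm(\kappa-\frac q6)$.

If $M\le N$, the two source marginals coincide. Otherwise, the two target marginals coincide. In either case, the remaining marginal is observed $\nu$ times. Its two versions differ only on the two end intervals, by $q/3$ on each, and these intervals have mass at least $1/6$. Their $\chi^2$-divergence is therefore at most $4q^2/3$.

It follows that the two laws of the data have KL divergence at most $4\nu q^2/3\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt6<1/2$.

**Two-point argument.** Fix $r$ so small that the actual laws of the data are within total variation distance $1/2$, and that $\mathrm{TV}(\mu_x^+,\mu_x^-)\ge0.3$ on $I_1\cup\dots\cup I_k$. For such $x$, Pinsker's inequality and the triangle inequality give

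$$\mathrm{KL}(\mu_x^+\|\hat\mu_x)+\mathrm{KL}(\mu_x^-\|\hat\mu_x)\ge\mathrm{TV}(\mu_x^+,\mu_x^-)^2\ge0.09 .$$

On $I_1\cup\dots\cup I_k$, the measures $\mathbb P_\pm$ agree and have mass $kq$. Integrate over this set, and then against the minimum of the two laws of the data, which has mass at least $1/2$. The two risks sum to at least $0.045\,kq$.

Finally, $kq\ge\frac14\min\{1,B/(\varepsilon\sqrt\nu)\}$. The larger risk is therefore at least $\frac{0.045}8\min\{1,B/(\varepsilon\sqrt\nu)\}$, and $\frac{0.045}8>\frac1{200}$. ∎
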